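# When Domain Adaptation Erases Classes: A Phase Transition for the Supervised Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Quintana et al. (2025) argue that minimizing a contrastive loss on a mixture of two domains aligns the domains while preserving class-separability. We determine how far such a guarantee can go. Consider a target domain with $K$ balanced classes and noiseless labels, which makes up a fraction $p$ of the data, and an arbitrary source domain with the same class prior. We ask for the lowest temperature at which the global minimizer of the Supervised Contrastive loss can merge two target classes. For large even $K$, this critical temperature is $\Theta(1/\log K)$ when $p>1/2$, is $\Theta(1/(\sqrt K\log K))$ when $p=1/2$, and is zero when $p<1/2$. Equiprobable domains, the setting of Quintana et al., are therefore exactly critical. When $p<1/2$, a single source domain can make the target accuracy arbitrarily small at all temperatures simultaneously, although training on the target alone classifies it perfectly.

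## 1. Introduction

Domain Adaptation (DA) methods often pull the features of two domains together. If one domain is less informative than the other, this can discard distinctions that only the better domain reveals. For instance, an imaging system that saturates may produce the same image for lesions that another system tells apart.

Contrastive Learning (CL) appears to be protected against this effect, since it also pushes different classes apart. Quintana et al. (2025) relate the contrastive losses to the Class-wise Maximum Mean Discrepancy (CMMD), which measures the domain gap, and to the Inter-class MMD (IMMD), which measures class-separability. They conclude that CL closes the gap at no cost in separability, and they leave the limits of its benefit for classification as an open question.

We study a minimal form of this guarantee. Suppose that the target labels are noiseless and that the encoder is unconstrained. Can adding a source domain make the optimal encoder confuse two target classes? With the Cross Entropy loss it cannot, because the optimum is the posterior distribution. With the Supervised Contrastive loss it can, and we find the order of the temperature at which this begins for every mixture probability.

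### 1.1. Related work

**Domain Adaptation.** Zhao et al. (2019) and Johansson et al. (2019) show that enforcing domain invariance can harm target performance. Shen et al. (2022) show that contrastive pre-training can transfer without producing invariant features. Quintana et al. (2025) expand the contrastive losses in terms of the CMMD at high temperature (their Lemma 2.4). Following Li et al. (2021), they also bound the IMMD by the loss (their Lemma 2.5). Both statements concern averages over classes, so neither says whether two given classes remain distinct.

**Minimizers of contrastive losses.** With balanced classes and deterministic labels, the Supervised Contrastive loss (Khosla et al., 2020) is minimized by a regular simplex (Graf et al., 2021). Behnia and Thrampoulidis (2024) and Nguyen et al. (2026) treat imbalanced classes, also with deterministic labels. We borrow from them the use of convexity, uniqueness and symmetry in the Gram matrix. Vock et al. (2026) allow general positive-pair weights and describe the minimizers that attain an entropic lower bound. That bound is not attained here, because some of our weights vanish.

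**Merging of classes.** Rare classes can merge under class imbalance (Fang et al., 2021; Nguyen et al., 2026). Our classes are balanced. The closest result is that of Lee et al. (2025), who build on Chen et al. (2022). For a fully symmetric dataset, they find when a combination of supervised and self-supervised losses merges the instances of a class. Their threshold temperature is inversely proportional to the logarithm of the number of classes, and Lemma 3.3 below is a two-domain counterpart of it. We instead take the worst case over all sources. The symmetric model turns out to give the correct order only when $p>1/2$.

### 1.2. Main contributions

- We give an explicit temperature below which no source domain can merge two target classes (Lemma 2.5).
- For every $p<1/2$, we construct a source that merges target classes at every temperature (Lemma 3.1).
- For $p=1/2$, we construct a source that merges two classes at a temperature of order $1/(\sqrt K\log K)$, matching the guarantee up to a constant factor (Lemma 3.2).
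- We show that minimizers can have zero CMMD, maximal IMMD and arbitrarily small target accuracy (Lemma 3.3). Sharper bounds on these two measures therefore cannot yield a classification guarantee.

## 2. Contrastive Learning and the critical temperature

Let $\mathcal D_0$ be a source domain and $\mathcal D_1$ a target domain on an input space $\mathcal X$. Both have $K$ equiprobable classes, and $\pi_{d,c}$ denotes the law of the inputs of class $c$ in domain $d$. Training uses the mixture
$$\pi_{p,c}=p\,\pi_{1,c}+(1-p)\,\pi_{0,c},$$
whose input marginal is $\mu=\frac1K\sum_c\pi_{p,c}$. An encoder is a map $\phi$ from $\mathcal X$ to the unit sphere of $\mathbb R^m$, and its kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$.

### 2.1. Contrastive Learning with a clean target

We use the large-batch form of the loss (Wang and Isola, 2020). Up to an additive constant, it is the expression from which Quintana et al. derive both of their results (their Lemma E.3).

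**Definition 2.1 (Supervised Contrastive loss).** At temperature $\tau>0$,
$$\mathcal L(\phi)=\mathbb E_{X\sim\mu}\log\mathbb E_{X'\sim\mu}\,e^{k(X,X')/\tau}-\frac1\tau\,\mathbb E_C\,\mathbb E_{X,X'\sim\pi_{p,C}}\,k(X,X').$$

Write $m_c=\mathbb E_{\pi_{p,c}}\phi$ and $t_c=\mathbb E_{\pi_{1,c}}\phi$. The two dissimilarity measures are
$$\mathrm{CMMD}^2=\mathbb E_C\|t_C-\mathbb E_{\pi_{0,C}}\phi\|^2,\qquad \mathrm{IMMD}^2=\mathbb E_{C,C'}\|m_C-m_{C'}\|^2\le 2,$$
where $C,C'$ are independent uniform classes.

**Definition 2.2 (Clean target).** A pair of domains has a *clean target* if $\mathcal X$ is finite, the two domains have disjoint supports, and the laws $\pi_{1,c}$ are uniform on pairwise disjoint sets $T_c$.

The target is thus any finite dataset with one label per image. The source laws $\pi_{0,c}$ are unrestricted and may overlap one another. Unless stated otherwise, a *minimizer* is a global minimizer of $\mathcal L$ over all encoders, with $m\ge|\mathcal X|$. All minimizers have the same kernel (Lemma E.1).

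**Definition 2.3 (Critical temperature).** An encoder *merges* two classes $c\ne c'$ if $t_c=t_{c'}$. The critical temperature $\tau^*(K,p)$ is the infimum of the temperatures at which, for some pair of domains with a clean target, a minimizer merges two classes.

At a minimizer there are only two possibilities (Appendix A). If two classes are not merged, a hyperplane separates their target features perfectly. If they are merged, all their target inputs have the same feature, so no classifier can tell them apart. Training on the target alone never merges classes (Appendix D). Every merger is therefore caused by the source.

### 2.2. Contrastive Learning and class-separability

**Theorem 2.4.** Fix $p\in(0,1)$ and let $K\to\infty$ through even integers.

1. If $p<1/2$, then $\tau^*(K,p)=0$ for all sufficiently large $K$.
2. If $p=1/2$, then
$$\frac{\sqrt2/3-o(1)}{\sqrt K\,\log K}\le\tau^*(K,p)\le\frac{120+o(1)}{\sqrt K\,\log K}.$$
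3. If $p>1/2$, then
$$\frac{\frac23(2p-1)-o(1)}{\log K}\le\tau^*(K,p)\le\frac{1+o(1)}{\log K}.$$

The three upper bounds follow from Lemmas 3.1, 3.2 and 3.3, taking groups of $F=2$ classes in the first and the last. Both lower bounds follow from the next lemma (proof in Appendix A).

**Lemma 2.5.** Let $K\ge2$ and $p\in(0,1)$. Suppose that
$$\tfrac32\,\tau\log(eK/p)<2p-1+\sqrt{p/K}.$$
Then, for every pair of domains with a clean target, every minimizer makes each pair of target classes linearly separable.

The value $1/2$ has an informal explanation. An input is attracted in two roles, as an anchor and as a positive. It is also repelled in two roles, as an anchor and as a negative. The first three roles each carry total weight one, but the weight $W$ of the last role can be small. The proof shows that a merger requires $(1-W)/2\ge p$, up to an error of order $\tau\log K$, and that $W\ge\sqrt{p/K}$. For $p>1/2$ the error must cover a constant. For $p=1/2$ it only has to cover $W$, and for $p<1/2$ it is not needed.

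## 3. Constructions

We give one construction for each regime.

### 3.1. A target in the minority

**Lemma 3.1.** For every $p\in(0,1/2)$ there is a constant $G_0(p)$ with the following property. Let $K=GF$ with $G>G_0(p)$, and partition the classes into $G$ groups of size $F$. For every clean target whose sets $T_c$ have equal size, there is a source such that, at every temperature, every minimizer is constant on the target inputs of each group.

The proof is in Appendix B. Any classifier built on these features has target accuracy at most $1/F$, and $F$ is arbitrary. The source usually returns a blank image and otherwise reveals only the group. It does not depend on $\tau$, so tuning the temperature cannot help.

### 3.2. Equiprobable domains

**Lemma 3.2.** Let $p=1/2$. For every sufficiently large even $K$, there are a pair of domains with a clean target and a temperature
$$\tau=\frac{120+o(1)}{\sqrt K\log K}$$
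at which every minimizer merges two classes.

The proof is in Appendix C. The source has only three inputs. Two are frequent, and the third has probability of order $K^{-1/2}$ and is embedded almost midway between them. The two merged classes are attracted by the rare input and repelled by the frequent ones. These forces cancel to first order. The curvature of the sphere leaves a remainder of order $\tau\log K$, which is the error term allowed by Lemma 2.5.

### 3.3. Perfect Domain Adaptation with merged classes

The last construction works on any measurable input space and in any dimension $m\ge G-1$ (proof in Appendix D).

**Lemma 3.3.** Partition $K=GF$ classes into $G\ge2$ groups of size $F$. Assume that each input determines its group, and that classes in the same group have the same source law. Let $\phi^*$ map the groups to the vertices of a centered regular simplex. Let $V(\phi)$ be the mean squared distance of $\phi(X)$ from the mean feature of its group, and set
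$$\lambda=\frac{G}{e^{G/((G-1)\tau)}+G-1}.$$
Then every encoder satisfies
$$\tau\big(\mathcal L(\phi)-\mathcal L(\phi^*)\big)\ge(\lambda-p)\,V(\phi)+\lambda\,\|\mathbb E_\mu\phi\|^2.$$
In particular, suppose that
$$\frac1\tau<\Big(1-\frac1G\Big)\log\Big(1+\frac{G(1-p)}p\Big).$$
Then every minimizer is almost surely constant on each group, and has $\mathrm{CMMD}=0$ and $\mathrm{IMMD}^2=2$.

The threshold $\lambda$ equals the large-sample limit of the threshold in Theorem 2 of Lee et al. (2025), with $p$ in place of their self-supervised weight.

As an illustration, take $p=1/2$ and $\tau=0.5$, two values used by Quintana et al. With $G=9$ we have $\lambda=9/(e^{9/4}+8)>0.51$. Both dissimilarity measures then take their best possible values at every minimizer, while the target accuracy is at most $1/F$. With $18$ classes, half of a noiseless target is already misclassified.

## 4. Conclusions

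Whether Supervised Contrastive Learning preserves the classes of a clean domain depends on that domain's share of the data. With a strict majority, a small multiple of $1/\log K$ is a safe temperature for every source. With exactly half, the safe temperature falls to order $1/(\sqrt K\log K)$. With a minority and enough classes, no temperature is safe. This suggests giving the more informative domain more than half of each batch.

These are worst-case statements about the large-batch loss and unconstrained encoders. All three examples need an ambiguous source, and those of Lemmas 3.1 and 3.2 use source inputs of positive probability. We have not determined the leading constants in Theorem 2.4, or the critical temperature for sources without atoms.

## References

- Behnia, T. and Thrampoulidis, C. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
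- Chen, M. et al. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. ICML, 2022.
- Fang, C., He, H., Long, Q., and Su, W. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.
- Graf, F., Hofer, C., Niethammer, M., and Kwitt, R. Dissecting supervised contrastive learning. ICML, 2021.
- Johansson, F., Sontag, D., and Ranganath, R. Support and invertibility in domain-invariant representations. AISTATS, 2019.
- Khosla, P. et al. Supervised contrastive learning. NeurIPS, 2020.
- Lee, C., Oh, J., Lee, K., and Sohn, J. A theoretical framework for preventing class collapse in supervised contrastive learning. AISTATS, 2025.
- Li, Y., Pogodin, R., Sutherland, D., and Gretton, A. Self-supervised learning with kernel dependence maximization. NeurIPS, 2021.
- Nguyen, T., Aeron, S., Brown, D. R., and Ishwar, P. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
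- Quintana, G. I., Vancamberg, L., Jugnon, V., Desolneux, A., and Mougeot, M. Bridging contrastive learning and domain adaptation: Theoretical perspective and practical application. arXiv:2502.00052, 2025.
- Shen, K. et al. Connect, not collapse: Explaining contrastive learning for unsupervised domain adaptation. ICML, 2022.
- Vock, R., Duchesnay, E., and Dufumier, B. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- Zhao, H., Tachet des Combes, R., Zhang, K., and Gordon, G. On learning invariant representations for domain adaptation. ICML, 2019.

## Appendix

The following notation is used whenever $\mathcal X$ is finite. We discard inputs of mass zero, index the others by $i,j$, and write $z_i=\phi(i)$. Set
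$$D_{ij}=\frac{1-k_{ij}}\tau,\qquad g_{ij}=e^{-D_{ij}},\qquad Z_i=\sum_j\mu_jg_{ij}\le1,$$
$$P_{ij}=\frac1K\sum_c\pi_{p,c}(i)\,\pi_{p,c}(j),\qquad S_{ij}=\frac{\mu_i\mu_jg_{ij}}2\Big(\frac1{Z_i}+\frac1{Z_j}\Big).$$
Then $\sum_jP_{ij}=\mu_i$ and
$$\mathcal L=\sum_{i,j}P_{ij}D_{ij}+\sum_i\mu_i\log Z_i.$$
For a matrix $M$ and sets $I,J$, we write $M(I,J)=\sum_{i\in I,\,j\in J}M_{ij}$. A *symmetry* is a permutation of $\mathcal X$ that preserves $P$. A *certificate* for $\phi$ is a symmetric matrix $M$ such that
$$M\succeq0,\qquad M_{ij}=S_{ij}-P_{ij}\ \ (i\ne j),\qquad \sum_jM_{ij}z_j=0\ \ \text{for all } i.$$
By Lemma E.1, the minimizers are exactly the encoders that have a certificate.

## A. Proof of Lemma 2.5

Let $\phi$ be a minimizer with certificate $M$, and put $a=\mu(T_c)=p/K$.

**Step 1: distinct means give linear separability.** Every permutation of a set $T_c$ is a symmetry, so it preserves $k$. Hence $\langle z_i,t_{c'}\rangle=\langle t_c,t_{c'}\rangle$ for every $i\in T_c$ and every class $c'$, including $c'=c$. The score $\langle\cdot,t_c-t_{c'}\rangle$ is therefore constant on $T_c$ and on $T_{c'}$, and its two values differ by $\|t_c-t_{c'}\|^2$.

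It remains to show that $t_c=t_{c'}=t$, with $c\neq c'$, contradicts the hypothesis on $\tau$. Let $f=\mathbf 1_{T_c}-\mathbf 1_{T_{c'}}$.

**Step 2: merged classes occupy one point.** Suppose that $\|t\|<1$. Then $n=|T_c|\ge2$. Distinct inputs of $T_c$ have a common inner product $\kappa$, and $\|t\|^2=\frac1n+(1-\frac1n)\kappa$ gives $\kappa<\|t\|^2$. The same holds for $T_{c'}$, while inner products between the two sets equal $\|t\|^2$.

Let $g_c$, $g_{c'}$ and $g$ be the corresponding values of $g_{ij}$, so that $g_c,g_{c'}<g$. Let $Z_c$ be the common value of $Z_i$ on $T_c$. By Lemma E.2 applied to single inputs, $M$ is constant on $T_c\times T_c$, including its diagonal. Since $P_{ij}=K\mu_i\mu_j$ on this block,
$$f^\top Mf=a^2\Big(\frac{g_c-g}{Z_c}+\frac{g_{c'}-g}{Z_{c'}}-2K\Big)<0.$$
This contradicts $M\succeq0$. So $\|t\|=1$, and $z_i=t$ on $T_c\cup T_{c'}$.

**Step 3: a merger needs a large multiplier.** Write $M=S-P+\operatorname{diag}(\mu_i\lambda_i)$. We have $f^\top Sf=0$ and $f^\top Pf=2pa$. Thus $f^\top Mf\ge0$ gives an input $i\in T_c\cup T_{c'}$ with $\lambda_i\ge p$.

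Abbreviate $Z=Z_i\in[a,1]$, $k_j=k_{ij}$ and $g_j=g_{ij}$. From $\sum_jM_{ij}k_j=0$ and $\sum_jP_{ij}k_j\le\mu_i$ we obtain
$$2p\le2-\frac{Q}{Z}-Q',\qquad\text{where}\quad Q=\sum_j\mu_jg_jk_j,\quad Q'=\sum_j\frac{\mu_jg_jk_j}{Z_j}.\tag{A.1}$$
Since $k_j=1-\tau\log(1/g_j)$, Jensen's inequality for the probabilities $\mu_jg_j/Z$ gives
$$Q\ge Z\big(1-\tau\log(1/Z)\big).$$
In the sum $Q'-Q=\sum_j\mu_jg_jk_j(1/Z_j-1)$, the inputs of $T_c$ contribute $a/Z-a$, and every other term with $k_j\ge0$ is nonnegative. Therefore
$$Q'\ge Q+\frac aZ-a-R,\qquad\text{where}\quad R=\sum_{j:\,k_j<0}\frac{\mu_jg_j|k_j|}{Z_j}.$$
Substituting in (A.1),
$$2p-1+Z+\frac aZ-a\le\tau(1+Z)\log\frac1Z+R.\tag{A.2}$$

**Step 4: bounding $R$.** Let $Y_j=e^{1/\tau}Z_j=\sum_l\mu_le^{k_{jl}/\tau}$. For $s>0$ and $E=\{j:Y_j\le s\}$, the inequality $e^u\ge1+u$ gives
$$s\,\mu(E)\ge\sum_{j,l\in E}\mu_j\mu_l\,e^{k_{jl}/\tau}\ge\mu(E)^2+\frac1\tau\Big\|\sum_{j\in E}\mu_jz_j\Big\|^2\ge\mu(E)^2.$$
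Hence $\mu\{Y\le s\}\le s$. In other words, $Y$ stochastically dominates a uniform variable on $[0,1]$.

Define the continuous decreasing function
$$\psi(s)=\begin{cases}a^{-1}\log(a/s),&0<s\le a/e,\\ 1/(es),&s\ge a/e.\end{cases}$$
Suppose that $k_j=-\tau u$ with $u>0$. The $j$-th term of $R$ is then $\tau\mu_j\,ue^{-u}/Y_j$, and we claim that $ue^{-u}/Y_j\le\psi(Y_j)$.

- If $Y_j\ge a/e$, the claim follows from $ue^{-u}\le1/e$.
- Otherwise, the inputs of $T_c$ give $Y_j\ge ae^{-u}$, so $u\ge\log(a/Y_j)\ge1$. The claim follows because $ue^{-u}$ decreases on $[1,\infty)$.

Consequently,
$$R\le\tau\int_0^1\psi(s)\,ds=\frac\tau e\Big(3+\log\frac1a\Big).$$

**Step 5: conclusion.** We have $Z+a/Z-a\ge2\sqrt a-a\ge\sqrt a$. Also, $(1+Z)\log(1/Z)\le\log(1/a)+1/e$. So (A.2) gives
$$2p-1+\sqrt a\le\tau\Big[\Big(1+\frac1e\Big)\log\frac1a+\frac4e\Big]\le\frac32\,\tau\log\frac ea,$$
which contradicts the hypothesis. ∎

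## B. Proof of Lemma 3.1

Set
$$\eta=\frac{1-2p}4,\qquad R=\exp\Big(\frac2{\eta\min\{p,\eta\}}\Big),\qquad G_0=\frac{8R^2}\eta.$$
The source inputs are a blank image $o$ and one input $s_h$ for each group $h$. Under the mixture, a class $c$ of group $h$ gives mass $p$ to $T_c$, mass $\eta$ to $s_h$, and the remaining mass $\frac12+\eta$ to $o$. Fix any $\tau>0$ and a minimizer with certificate $M$.

**Step 1: bounds that do not depend on the temperature.** Let $y_i=(z_i-z_o)/\sqrt\tau$ and $V=\sum_i\mu_i\|y_i\|^2$. Then $D_{ij}=\|y_i-y_j\|^2/2$.

Each class gives mass $\frac12-\eta$ to the inputs other than $o$, and $y_o=0$. By the Cauchy–Schwarz inequality,
$$\sum_{i,j}P_{ij}D_{ij}=V-\mathbb E_C\big\|\mathbb E_{\pi_{p,C}}\,y\big\|^2\ge\Big(\frac12+\eta\Big)V.$$
Keeping only the term of $o$ in $Z_i$ gives $\log Z_i\ge-\log2-\|y_i\|^2/2$. Hence $\mathcal L\ge\eta V-\log2$. A constant encoder has loss zero, so $V\le1/\eta$.

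The symmetries that fix $o$ act transitively on the target inputs and on the inputs $s_h$. Thus $\|y_i\|^2\le V/\min\{p,\eta\}$ for every $i$. It follows that, for all $i,j$,
$$D_{ij}\le\log R,\qquad Z_i\ge1/R,\qquad S_{ij}\le R\,\mu_i\mu_j.$$

**Step 2: the encoder is constant on each $T_c$.** Suppose that $i,j\in T_c$ and $z_i\ne z_j$. Lemma E.2 gives $M_{ii}=S_{ij}-P_{ij}\le(R-K)\mu_i^2<0$, which contradicts $M\succeq0$.

**Step 3: the classes of a group coincide.** Suppose that two classes of group $h$ have different target features. By symmetry, any two of its classes do. For such classes $c\ne c'$, Lemma E.2 gives
$$M(T_c,T_c)=M(T_c,T_{c'})=S(T_c,T_{c'})\le R\,p^2/K^2.$$
Let $I$ be the set of target inputs of the group, and let $s=s_h$. Summing over classes gives $M(I,I)\le Rp^2/G^2$. Since $G\ge2R$,
$$M(I,s)\le\frac{Rp\eta}{G^2}-\frac{p\eta}G\le-\frac{p\eta}{2G}.$$
Moreover,
$$M_{ss}=-\sum_{j\ne s}M_{sj}k_{sj}\le\sum_j(S_{sj}+P_{sj})\le\frac{2R\eta}G.$$
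Positive semidefiniteness requires $M(I,s)^2\le M(I,I)M_{ss}$. This implies $G\le8R^2/\eta=G_0$, a contradiction. ∎

## C. Proof of Lemma 3.2

We define domains, a temperature and an encoder that depend on six parameters. We then choose the parameters so that the encoder has a certificate.

Write $K=2n+2$, $x=1/(4\sqrt K)$ and $\ell=\log(1/x)$. The parameter vector $\theta=(\delta,\varepsilon,w,\zeta,r,T)$ ranges over a small closed ball centered at
$$\theta_0=(1,\,2,\,4,\,8,\,32,\,240).$$
The temperature is $\tau=Tx/\ell$. All quantities below are continuous in $\theta$, and all asymptotic estimates are uniform in $\theta$ as $K\to\infty$.

**Step 1: the domains.** Each class has one target input, of mass $1/(2K)=8x^2$. Split the target inputs into two sets $A,A'$ of size $n$ and a set $U$ of size two. The source inputs are $H,H',O$. Under the mixture, each class gives probability $1/2$ to its target input and divides the rest as follows.

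| Class in | $H$ | $H'$ | $O$ |
|---|---|---|---|
| $A$ | $\frac12-(\varepsilon+\delta)x$ | $\delta x$ | $\varepsilon x$ |
| $A'$ | $\delta x$ | $\frac12-(\varepsilon+\delta)x$ | $\varepsilon x$ |
| $U$ | $0$ | $0$ | $\frac12$ |

The whole construction will be invariant under the reflection that exchanges primed and unprimed objects. The total masses are
$$\mu_A=\tfrac14+O(x^2),\qquad\mu_H=\tfrac14+O(x),\qquad\mu_U=16x^2,\qquad\mu_O\sim\varepsilon x.$$
In this proof we write $P_{IJ}$ for $P(I,J)$, and likewise for $S$ and $M$. The table gives
$$P_{AH}=\mu_A\big(\tfrac12-(\varepsilon+\delta)x\big),\qquad P_{AH'}=\mu_A\delta x,\qquad P_{AO}=\mu_A\varepsilon x,$$
$$P_{HH'}\sim\frac{\delta x}2,\qquad P_{HO}\sim\frac{\varepsilon x}4,\qquad P_{UO}=\frac{\mu_U}2,\qquad P_{HU}=0.$$
Also, $P_{ij}=0$ for distinct target inputs.

**Step 2: the encoder.** Choose linearly independent unit vectors $z_H,z_{H'},z_U$ with
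$$g_{HH'}=x,\qquad g_{HU}=g_{H'U}=8x.$$
They exist for large $K$, because
$$0<1-\tau(\ell-\log8)<1-\tau\ell/2\le\sqrt{1-\tau\ell/2}=\tfrac12\|z_H+z_{H'}\|.$$
Map both inputs of $U$ to $z_U$, so that their classes are merged. Set
$$z_O=\frac{z_H+z_{H'}+rx\,z_U}N,\qquad b=\omega z_H+\xi z_{H'}+\zeta x\,z_U.$$
Here $N$ is the norm of the numerator, and $\omega,\xi$ are determined by
$$\langle b,z_H\rangle=1+\tau\log(wx),\qquad\langle b,z_{H'}\rangle=1+\tau\log(4wx^2).\tag{C.1}$$
We check below that $\|b\|<1$. Map the inputs of $A$ to the vectors $b+\sqrt{1-\|b\|^2}\,v_i$, where the unit vectors $v_i$ form a centered regular simplex in a new orthogonal subspace. Treat $A'$ in the same way, using the reflected vector $b'$ and another orthogonal subspace. Then $g_{AH}=wx$ and $g_{AH'}=4wx^2$ exactly.

**Step 3: the remaining kernel values.** For $u=\sum_Iu_Iz_I$, with $I\in\{H,H',U\}$, let $\sigma(u)=\sum_Iu_I$. Then
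$$\langle u,v\rangle=\sigma(u)\sigma(v)-\tau\sum_{I,J}u_Iv_JD_{IJ},\tag{C.2}$$
where $D_{II}=0$, $D_{HH'}=\ell$ and $D_{HU}=D_{H'U}=\ell-\log8$.

The difference and the sum of the equations (C.1) give $\omega-\xi=1-(\log4)/\ell$ and $\omega+\xi=1+O(x)$. Hence $\omega\to1$ and $\xi\ell\to\log2$. Applying (C.2) to $\langle b,z_H\rangle$ and to $N^2$ gives
$$\sigma(b)=1+\tau\big(\log(2wx)+o(1)\big),\qquad\sigma(z_O)=1+\tau\big(\ell/4+o(1)\big),$$
$$N=2+(r-T/2)x+o(x).$$
Since $x^2=o(\tau)$, equation (C.2) now yields $\|b\|^2=1+\tau(2\log(wx)+o(1))<1$, as well as
$$g_{HO}\sim x^{1/4},\qquad g_{UO}\sim8x^{3/4},\qquad g_{AO}\sim2wx^{5/4},$$
$$g_{AU}\sim16wx^2,\qquad g_{AA}\sim w^2x^2,\qquad g_{AA'}\sim16w^2x^3.$$
Here $g_{AA}$ refers to two distinct inputs of $A$. Their inner product is $\|b\|^2-(1-\|b\|^2)/(n-1)=\|b\|^2+o(\tau)$.

Summing against the masses, we get $Z_H\sim\frac14$ and $Z_O\sim\frac12x^{1/4}$. We need the other two normalizers more precisely:
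$$Z_A=\mu_Hwx+4\mu_Hwx^2+8x^2+\tfrac14w^2x^2+o(x^2)=\mu_Hwx\Big[1+\Big(4+\frac{32}w+w\Big)x+o(x)\Big],$$
$$Z_U=16\mu_Hx+\mu_Og_{UO}+(16+8w)x^2+o(x^2)\sim4x.$$
Put $\rho=\mu_Og_{UO}/Z_U=O(x^{3/4})$. This term is larger than $x$, so we keep it exactly. It cancels in Step 5.

**Step 4: the candidate certificate.** Let $M$ equal $S-P$ off the diagonal. Choose its diagonal on $A$ so that $M$ is constant on $A\times A$, and do the same on $A'$. Then $M_{AA}=\mu_A^2g_{AA}/Z_A$. The expansion of $Z_A$ gives
$$S_{AH}=\frac{\mu_A\mu_Hwx}2\Big(\frac1{Z_A}+\frac1{Z_H}\Big)=\mu_A\Big[\frac12-\Big(2+\frac{16}w\Big)x+o(x)\Big].$$
Step 3 also gives $S_{AH'}\sim x/2$, $S_{HH'}\sim x/4$, $S_{HO}\sim\varepsilon x/4$, and $S_{AO},S_{AA'}=o(x)$. We obtain the following limits.

| $IJ$ | $AA$ | $AA'$ | $AH$ | $AH'$ | $AO$ | $HH'$ | $HO$ |
|---|---|---|---|---|---|---|---|
| $\lim\, 4M_{IJ}/x$ | $w$ | $0$ | $\varepsilon+\delta-2-\frac{16}w$ | $2-\delta$ | $-\varepsilon$ | $1-2\delta$ | $0$ |

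For the entries that involve $U$, we use $16\mu_Hx/Z_U=1-\rho-(4+2w)x+o(x)$. This gives
$$\frac{M_{HU}}{\mu_U}=\frac{1-\rho}4+\Big(3-\frac w2\Big)x+o(x),$$
$$\frac{M_{AU}}{\mu_U}=\Big(8+\frac w2\Big)x+o(x),\qquad\frac{M_{UO}}{\mu_U}=-\frac{1-\rho}2+o(x).$$

**Step 5: stationarity.** We need $\sum_jM_{ij}z_j=0$ for every $i$. The simplex components cancel in each row, and rows from the same block give the same vector. We may therefore sum the rows over each block and expand in the basis $z_H,z_{H'},z_U$. Six coefficients do not involve the remaining free diagonal entries.

| Row | Basis vector | Coefficient | Multiplied by | Limit |
|---|---|---|---|---|
| $H$ | $z_{H'}$ | $\xi M_{AH}+\omega M_{AH'}+M_{HH'}+M_{HO}/N$ | $4/x$ | $3-3\delta$ |
| $A$ | $z_{H'}$ | $\xi M_{AA}+\omega M_{AA'}+M_{AH'}+M_{AO}/N$ | $4/x$ | $2-\delta-\frac\varepsilon2$ |
| $A$ | $z_H$ | $\omega M_{AA}+\xi M_{AA'}+M_{AH}+M_{AO}/N$ | $4/x$ | $w-\frac{16}w+\frac\varepsilon2+\delta-2$ |
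| $H$ | $z_U$ | $\zeta x(M_{AH}+M_{AH'})+M_{HU}+rxM_{HO}/N$ | $4/x^2$ | $(\varepsilon-\frac{16}w)\zeta+16$ |
| $A$ | $z_U$ | $\zeta x(M_{AA}+M_{AA'})+M_{AU}+rxM_{AO}/N$ | $4/x^2$ | $w\zeta-\frac{r\varepsilon}2$ |
| $U$ | $z_H$ | $(\omega+\xi)M_{AU}+M_{HU}+M_{UO}/N$ | $N/(\mu_Ux)$ | $22+\frac r4-\frac T8$ |

Let $\Phi_K(\theta)\in\mathbb R^6$ collect the rescaled coefficients, and let $\Phi$ be its uniform limit, given by the last column. Then $\Phi(\theta_0)=0$. The Jacobian $J$ of $\Phi$ at $\theta_0$ is lower triangular, with diagonal $(-3,-\frac12,2,-2,-1,-\frac18)$, so it is invertible.

Fix any sufficiently small closed ball around $\theta_0$. The map $\theta\mapsto\theta-J^{-1}\Phi(\theta)$ sends it into the concentric ball of half the radius. For large $K$, the continuous map $\theta\mapsto\theta-J^{-1}\Phi_K(\theta)$ therefore sends the ball into itself. Brouwer's theorem gives exact zeros $\theta_K$ of $\Phi_K$, with $\theta_K\to\theta_0$. From now on we take $\theta=\theta_K$.

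Choose $M_{HH}$ to cancel the coefficient of $z_H$ in row $H$. Choose two equal diagonal entries on $U$ to cancel the coefficient of $z_U$ in row $U$. Using the reflection, every row equation now holds except possibly that of $O$.

Let $v$ be the residual of that row. The matrix $\sum_{i,j}M_{ij}z_iz_j^\top=z_Ov^\top$ is symmetric, so $v$ is parallel to $z_O$. We can thus choose $M_{OO}$ so that $v=0$.

**Step 6: positive semidefiniteness.** The quadratic form of $M$ is the sum of its restrictions to three orthogonal subspaces, which we consider in turn.

*Vectors supported on $A\cup A'$ with zero sum on each of the two blocks.* These lie in the kernel of $M$.

*Vectors supported on $U=\{u_1,u_2\}$ with zero sum.* The coefficient of $z_U$ in row $U$ gives
$$M_{UU}=-2\zeta x\,M_{AU}-rx\,M_{UO}/N\sim128x^3.$$
Also, $M_{u_1u_2}=(8x^2)^2/Z_U\sim16x^3$. The value of the form at $\mathbf 1_{u_1}-\mathbf 1_{u_2}$ is therefore $M_{UU}-4M_{u_1u_2}\sim64x^3>0$.

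*Vectors that are constant on each block.* Here the form is given by the $6\times6$ matrix $(M_{IJ})$. By Step 5, the three coordinates of $(b,b',z_H,z_{H'},z_U,z_O)$ in our basis are kernel vectors of this matrix. Their restrictions to the indices $H,H',U$ form the identity. After subtracting a kernel vector, we may thus assume that a test vector is supported on $A,A',O$.

The coefficient of $z_H$ in row $O$ gives $M_{OO}=-N\big((\omega+\xi)M_{AO}+M_{HO}\big)\sim x$. So the principal submatrix on $A,A',O$ is
$$x\begin{pmatrix}1&0&-\frac12\\0&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix}+o(x),$$
which is positive definite for large $K$.

Hence $M$ is a certificate. By Lemma E.1, every minimizer has the kernel of our encoder, and so merges the two classes of $U$. The temperature is $\tau=Tx/\ell=(120+o(1))/(\sqrt K\log K)$. ∎

## D. Proof of Lemma 3.3

Let $k^*$ be the kernel of $\phi^*$, and set
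$$s(x,x')=\frac{e^{k^*(x,x')/\tau}}{\mathbb E_{X'}\,e^{k^*(x,X')/\tau}}.$$
This density equals $\lambda$ across groups and $\lambda+(1-\lambda)G$ within a group. For each $x$, Jensen's inequality gives
$$\log\mathbb E_{X'}e^{k(x,X')/\tau}-\log\mathbb E_{X'}e^{k^*(x,X')/\tau}\ge\frac1\tau\,\mathbb E_{X'}\big[s(x,X')\,(k-k^*)(x,X')\big].\tag{D.1}$$
Let $\bar m_c$ and $\bar t_c$ be the averages of $m_{c'}$ and $t_{c'}$ over the group of $c$. Then $V=1-\mathbb E\|\bar m_C\|^2$, and
$$\mathbb E[sk]=\lambda\|\mathbb E_\mu\phi\|^2+(1-\lambda)(1-V),\qquad\mathbb E[sk^*]=1-\lambda.$$
The mean of $k$ over positive pairs is $\mathbb E\|m_C\|^2=1-V+\mathbb E\|m_C-\bar m_C\|^2$, and that of $k^*$ is $1$. Averaging (D.1) therefore gives
$$\tau\big(\mathcal L(\phi)-\mathcal L(\phi^*)\big)\ge\lambda\|\mathbb E_\mu\phi\|^2+\lambda V-\mathbb E\|m_C-\bar m_C\|^2.\tag{D.2}$$
The source law is the same throughout a group, so $m_c-\bar m_c=p(t_c-\bar t_c)$. Keeping only the target's contribution to $V$,
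$$V\ge p\,\mathbb E\|t_C-\bar m_C\|^2\ge p\,\mathbb E\|t_C-\bar t_C\|^2.$$
Thus $\mathbb E\|m_C-\bar m_C\|^2\le pV$, which proves the inequality.

The condition on $\tau$ is equivalent to $\lambda>p$. Under it, $\phi^*$ is a minimizer, and every minimizer has $V=0$ and $\mathbb E_\mu\phi=0$. Hence $\mathrm{CMMD}=0$ and
$$\mathrm{IMMD}^2=2\big(\mathbb E\|m_C\|^2-\|\mathbb E_\mu\phi\|^2\big)=2.\qquad∎$$

The same computation covers training on a clean target alone. Take $p=1$, $F=1$ and $G=K$. The last term of (D.2) then vanishes, so every minimizer has $V=0$ and attains equality in (D.1). Each row of $k-k^*$ is constant and has a zero diagonal entry, so $k=k^*$. This is the large-batch version of the simplex theorem of Graf et al. (2021).

## E. Useful lemmas

The first lemma is standard; compare Behnia and Thrampoulidis (2024). We include its proof because our labels need not be deterministic.

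**Lemma E.1.** Let $\mathcal X$ be finite and $m\ge|\mathcal X|$. Minimizers exist and all have the same kernel. An encoder is a minimizer if and only if it has a certificate. Every symmetry preserves the optimal kernel and its certificate.

*Proof.* The kernels of encoders form the compact convex set $\mathcal E$ of positive semidefinite matrices with unit diagonal. The loss is a linear function plus a positive combination of log-sum-exp functions, one for each row. Log-sum-exp is strictly convex except along constant vectors. Since the diagonal is fixed, the loss is strictly convex on $\mathcal E$. This gives existence, uniqueness and invariance of the optimal kernel.

On symmetric matrices, the gradient of the loss is $(S-P)/\tau$. So $k$ is optimal if and only if it minimizes the linear function $\langle S-P,\cdot\rangle$ over $\mathcal E$, where $S$ is evaluated at $k$. The identity matrix is strictly feasible. By semidefinite duality, optimality is therefore equivalent to the existence of a diagonal matrix $\Lambda$ with $M=S-P+\Lambda\succeq0$ and $Mk=0$. The last condition is equivalent to $\sum_jM_{ij}z_j=0$ for all $i$.

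Finally, $M_{ii}=-\sum_{j\ne i}M_{ij}k_{ij}$. So $M$ is determined by $k$ and $P$, and inherits their symmetries. ∎

**Lemma E.2.** Let $\phi$ be a minimizer with certificate $M$. Suppose that a symmetry exchanges two disjoint sets $I,J$ and fixes all other inputs. If $\phi$ equals $z_I$ on $I$ and $z_J\ne z_I$ on $J$, then $M(I,I)=M(I,J)$.

*Proof.* By Lemma E.1, $M(I,I)=M(J,J)$, and $M(I,l)=M(J,l)$ for every $l\notin I\cup J$. Sum the row equations over $I$ and subtract their sum over $J$. The result is
$$\big(M(I,I)-M(I,J)\big)(z_I-z_J)=0.\qquad∎$$
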